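# The Price of Accuracy in Motif Finding with Convex Column Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motif finding asks for one window from each of several sequences such that the aligned columns are well conserved. We consider every score that averages a continuous convex function of the column frequencies over a fixed alphabet. We show that one modulus of smoothness $\omega$ of that function governs the accuracy attainable with a polynomial budget. On inputs of length $n$, a linear program of size $O(n^k)$ and an algorithm with running time $O(n^k)$ achieve additive error $O(\omega(1/k))$. For all large $k$, no linear or semidefinite formulation of that size does better by more than a constant factor. The formulation may depend arbitrarily on the sequences, but must remain accurate when costs are attached to windows. Under the gap exponential time hypothesis (Gap-ETH), the same limit holds for algorithms. Both lower bounds apply even when the windows of each sequence overlap almost completely. The optimal exponent for error $\varepsilon$ is therefore $\Theta(1/\varepsilon)$ for the sum-of-pairs and relative entropy scores and $\Theta(1/\varepsilon^2)$ for the consensus score. Under Gap-ETH we also show that the known $n^{O(1/\varepsilon^2)}$ approximation scheme for Closest String has the optimal exponent, up to a constant factor.

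## 1 Introduction

The binding sites of a transcription factor resemble one another, and they are commonly located by aligning short windows taken from the regions upstream of co-regulated genes. The alignment is usually judged column by column. Standard measures are the number of agreeing pairs of letters, the number of letters agreeing with the consensus, and the relative entropy used in probabilistic methods [17]. Each is a convex function of the letter frequencies in a column.

The resulting optimization problems are NP-hard (e.g., [1, 19]). Kingsford, Zaslavsky and Singh [16] approached the sum-of-pairs problem by mathematical programming, looking for a formulation that is both small and tight. They asked whether further progress could come from the triangle inequality, which yields constant-factor approximations [3], or from the fact that the candidates are produced by a sliding window.

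A separate line of work gives approximation schemes. Li, Ma and Wang [19] guess $k$ of the optimal windows and match every sequence against them. For the consensus objective the ratio of this method is $1+\Theta(1/\sqrt k)$ [6, 19], and an exponent independent of the accuracy is unlikely [5]. For the related Closest String problem, the exponent of a $(1+\varepsilon)$-approximation was reduced to $O(1/\varepsilon^2)$ in [20, 2, 21]. Cygan et al. [9] excluded $o(1/\varepsilon)$ under the exponential time hypothesis (ETH), leaving a quadratic gap. For cyclic shifts of strings, hardness of exact optimization is known for a wide class of column costs [7].

We determine the trade-off between resources and additive accuracy, up to constant factors, for all continuous convex column scores. The upper bound comes from sampling windows as in [19] and adding pseudocounts (Theorem 1). Our main results show that this is best possible. No linear or semidefinite formulation achieves a better trade-off between size and tightness (Theorem 2). Under Gap-ETH, no algorithm achieves a better trade-off between time and error (Theorem 3).

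The hard instances are strings in which any two windows of one sequence share all but $\sqrt\ell$ of their $\ell$ positions. Thus neither of the features singled out in [16] improves the worst-case trade-off. A related, simpler reduction closes the gap for Closest String under Gap-ETH (Theorem 4).

## 2 Formal Problem Specification

Fix an alphabet of $q\ge2$ letters, and let $\mathcal P$ be the simplex of distributions on it. The input consists of a motif length $\ell$ and $p$ sequences of length $N+\ell-1$, of total length $n$. Let $V_i$ be the set of $N$ windows of length $\ell$ in sequence $i$, and let $V=\bigcup_iV_i$.

An *alignment* $A$ chooses one window from each $V_i$. Its $t$th column has letter frequencies $\mu_t\in\mathcal P$. For a fixed continuous convex function $\varphi:\mathcal P\to\mathbb R$, we wish to maximize

$$\mathbf{score}(A)=\frac1\ell\sum_{t=1}^{\ell}\varphi(\mu_t).$$

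The problem is trivial for affine $\varphi$, so we assume throughout that $\varphi$ is not affine. We write $B=\max|\varphi|$.

**The modulus.** For $x,y\in\mathcal P$, with the convention $0/0=0$, define

$$H(x,y)=\sum_a\frac{(x_a-y_a)^2}{x_a+y_a},\qquad J(x,y)=\frac{\varphi(x)+\varphi(y)}2-\varphi\Big(\frac{x+y}2\Big),$$

$$\omega(h)=\max\{J(x,y):H(x,y)\le h\}.$$

This is a variant of the Ditzian–Totik modulus of smoothness [12]. Note that $H\le2$ and, by Cauchy–Schwarz, $\|x-y\|_1^2\le2H(x,y)$. The three standard scores behave as follows.

| Score | $\varphi(\mu)$ | $\omega(h)$ as $h\to0$ |
|---|---|---|
| Sum of pairs | $\sum_a\mu_a^2$ | $\Theta(h)$ |
| Relative entropy to a background $b>0$ | $\sum_a\mu_a\ln(\mu_a/b_a)$ | $\Theta(h)$ |
| Consensus | $\max_a\mu_a$ | $\Theta(\sqrt h)$ |

For the upper estimates, $J\le H/2$ in the first two cases and $J\le\|x-y\|_1/2$ in the third. For the lower estimates, take

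$$x=\big(\tfrac{1-t}2,\tfrac{1+t}2,0,\dots,0\big),\qquad y=\big(\tfrac{1+t}2,\tfrac{1-t}2,0,\dots,0\big).\tag{1}$$

Then $H=2t^2$, and $J$ is at least $t^2/2$, $t^2/2$ and $t/2$, respectively.

**Lemma 1.** *For every integer $M\ge1$, we have $\omega(Mh)\le M^2\omega(h)$.*

*Proof.* Put $z_j=x+j(y-x)/(2M)$. Summation by parts gives

$$J(x,y)=\sum_{j=1}^{2M-1}\min(j,2M-j)\,J(z_{j-1},z_{j+1}),\tag{2}$$

and the coefficients sum to $M^2$. For these $j$ we have $z_{j-1}+z_{j+1}\ge(x+y)/M$ coordinatewise. Hence $H(z_{j-1},z_{j+1})\le H(x,y)/M$. $\square$

In particular $\omega(\lambda h)\le(1+\lambda)^2\omega(h)$ for all $\lambda\ge0$. Since $\omega(2)>0$, we also have $\omega(h)=\Omega_\varphi(h^2)$ as $h\to0$.

**Formulations.** A *formulation* of an instance is a set $R\subseteq\mathbb R^V\times\mathbb R$ containing $(\mathbf 1_A,z)$ for every alignment $A$ and every $z\le\mathbf{score}(A)$. It has *size* $s$ if it is an affine image of the feasible region of a linear program with $s$ inequalities, or of a semidefinite program over $s\times s$ matrices. Equations are free. It has *error* at most $\varepsilon$ if, for all window costs $c\in\mathbb R^V$,

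$$\sup_{(X,z)\in R}(z-c\cdot X)\le\max_A\big(\mathbf{score}(A)-c\cdot\mathbf 1_A\big)+\varepsilon.$$

The constraints may depend on the sequences in any way, as the cost bins of [16] do. The costs measure tightness against the whole convex hull. Without them, a single inequality stating the optimum would suffice. The relaxations LP1 and LP2 of [16] give formulations of size $O(n^2)$ for the sum-of-pairs score.

**Complexity assumptions.** Gap-ETH [11, 22] asserts that approximating sparse 3SAT within some constant factor requires exponential time, even on satisfiable formulas. The standard linear-size reductions [24] give the following consequence, which is all we use.

> **(G)** There are constants $d\ge 3$ and $\delta,\eta\in(0,1)$ with the following property. Consider not-all-equal 3SAT formulas with $m$ clauses and at most $d$ occurrences of each variable. No $O(2^{\delta m})$-time algorithm distinguishes satisfiable formulas from those in which every assignment fails at least $\eta m$ clauses.

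Under ETH alone, the quasi-linear PCP theorem [10] shows that such a gap problem cannot be solved in time $2^{O(m^\theta)}$ for any $\theta<1$.

## 3 A Linear Programming Formulation

A *seed* $\sigma$ is a $k$-tuple of windows, with repetition allowed. Put $K=k+q$. Let $\nu_t\in\mathcal P$ be obtained by counting the letters in column $t$ of the seed, adding one to every count, and dividing by $K$.

Each such $\nu$ is interior to $\mathcal P$, so we may fix an affine function $L_\nu\le\varphi$ with $L_\nu(\nu)=\varphi(\nu)$. Writing $e_a$ for the distribution concentrated on letter $a$, give each window $u$ the weight

$$w_\sigma(u)=\frac1{p\ell}\sum_tL_{\nu_t}(e_{u[t]}).$$

For every alignment,

$$w_\sigma(A):=\sum_{u\in A}w_\sigma(u)=\frac1\ell\sum_tL_{\nu_t}(\mu_t)\le\mathbf{score}(A).\tag{3}$$

**Theorem 1.** *There is a constant $C$, depending only on $q$, such that for every $k\ge3$ all instances have linear formulations of size $O(n^k)$ and error at most $C\omega(1/k)$. An alignment within $C\omega(1/k)$ of the optimum can be found in time $O(n^k)$.*

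*Proof.* Lemma 2 below shows that each alignment $A$ has a seed with $w_\sigma(A)\ge\mathbf{score}(A)-\varepsilon$, where $\varepsilon=O(\omega(1/k))$. Take the disjunction over all seeds [4]:

$$\begin{array}{ll}
\sum_\sigma\lambda_\sigma=1,\qquad Y_{\sigma u}\ge0,&\\[2pt]
\sum_{u\in V_i}Y_{\sigma u}=\lambda_\sigma&\text{for all }\sigma\text{ and }i,\\[2pt]
X_u=\sum_\sigma Y_{\sigma u}&\text{for all }u,\\[2pt]
z\le\varepsilon+\sum_{\sigma,u}w_\sigma(u)Y_{\sigma u}.&
\end{array}$$

This is a formulation of size $O(n^{k+1})$. Whenever $\lambda_\sigma>0$, the vector $(Y_{\sigma u}/\lambda_\sigma)_u$ is a convex combination of alignments. By (3), the error is at most $\varepsilon$.

The algorithm tries every seed, chooses the heaviest window of each sequence, and keeps the alignment of greatest weight. It takes time $O(n^{k+2})$. For fixed $k$, the finitely many functions $L_\nu$ can be stored to any required precision. Replacing $k$ by $k-2$ changes only the constant $C$, by Lemma 1. $\square$

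**Lemma 2.** *If $\sigma$ consists of $k$ independent uniformly chosen windows of $A$, then $\mathbb E\,w_\sigma(A)\ge\mathbf{score}(A)-O(\omega(1/k))$. The implied constant depends only on $q$.*

*Proof.* Fix a column, with frequencies $\mu$ and seed estimate $\nu$, and let $D=\varphi-L_\nu\ge0$. We must bound $\mathbb E\,D(\mu)$. Put

$$Y=K\sum_a\frac{(\mu_a-\nu_a)^2}{\nu_a},\qquad\tau=\frac1{2+2\sqrt Y},\qquad x=\nu-\tau(\mu-\nu).$$

Since $\nu_a\ge1/K$, we have $|\mu_a-\nu_a|\le\sqrt Y\,\nu_a$. Thus $x\ge\nu/2$, so $x\in\mathcal P$ and $H(x,\mu)\le5Y/K$.

On the segment from $x$ to $\mu$, the height of the chord above $\varphi$ is a nonnegative concave function. It is therefore everywhere at most twice its midpoint value $J(x,\mu)$. At $\nu=(x+\tau\mu)/(1+\tau)$ it equals $(D(x)+\tau D(\mu))/(1+\tau)$. Hence

$$D(\mu)\le2\Big(1+\frac1\tau\Big)\omega(5Y/K)\le2(3+2\sqrt Y)(1+5Y)^2\,\omega(1/k).$$

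It remains to show that $\mathbb E\,Y^3=O(1)$. We have $Y=\sum_a(K\mu_a-n_a-1)^2/(n_a+1)$, where $n_a$ is binomial with parameters $k$ and $\mu_a$. With $\lambda=1+k\mu_a$, the usual binomial moment estimates give

$$\mathbb E(K\mu_a-n_a-1)^{12}=O(\lambda^6),\qquad\mathbb E(n_a+1)^{-6}=O(\lambda^{-6}).$$

The second follows from $\mathbb E\prod_{j=1}^6(n_a+j)^{-1}\le(k\mu_a)^{-6}$. By Cauchy–Schwarz, each of the $q$ summands of $Y$ has bounded third moment. $\square$

## 4 Encoding Comparisons in Overlapping Windows

Both lower bounds use one construction. Sequences are grouped into *teams* of identical copies. When two teams pass a comparison, their letters in a column are equal. When they fail it, their letters are independent. Convexity rewards the first case. We arrange for one column to carry $\Omega(1/h)$ comparisons, with total reward $\Omega(\omega(h))$.

### 4.1 A single column

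Divide $p$ rows into $\kappa$ teams of equal size and a set of *background* rows. Fix two letters $a,o$ and a probability $\pi$. A *coin* is a random letter, equal to $a$ with probability $\pi$ and to $o$ otherwise.

Form a column by drawing the background letters from some distribution and giving each team a coin. Suppose that $j$ disjoint pairs of teams share their coins, and that everything else is independent. Let $g(j)$ be the expected value of $\varphi$ on this column.

**Lemma 3.** *There is $c_1>0$, depending only on $q$, such that for all sufficiently small $h$ these data can be chosen, with rational probabilities, so that $\kappa\ge c_1/h$ and*

$$g(j+1)-g(j)\ge c_1\,\omega(h)/\kappa\qquad\text{for all integers }0\le j\le\kappa/2-1.$$

*Proof.* By continuity, choose rational $x,y$ with $H(x,y)\le2h$ and $J(x,y)\ge\omega(h)/2$. For small $h$ we have $\|x-y\|_1\le1/(2q)$. Choose $o$ with $x_o\ge1/q$.

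We first reduce to one dimension. Consider the box of vectors with coordinate sum one whose other $q-1$ coordinates lie between those of $x$ and $y$. Throughout this box the $o$-coordinate is at least $1/(2q)$, so the box lies in $\mathcal P$. The average of $\varphi$ over its corners exceeds the value at its center by the average of $J$ over opposite corners. This is at least $J(x,y)/2^{q-2}$.

Move from the center to a random corner, one coordinate at a time. One of the $q-1$ steps accounts for its share of the increase. So there are a letter $a\ne o$ and rational points $x',y'$ of the box, differing only in coordinates $a$ and $o$, such that

$$\{x'_a,y'_a\}=\{x_a,y_a\},\qquad J(x',y')\ge\omega':=\frac{\omega(h)}{q2^q}.$$

Write $\{x_a,y_a\}=\{\alpha,\alpha+t\}$ with $t>0$, so that $t^2\le4h(\alpha+t)$. Let $f(z)$ be the value of $\varphi$ at the point of the line through $x',y'$ with $a$-coordinate $z$. It is convex, and is defined at least on $[0,\alpha+t+1/(2q)]$. Set

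$$M=\max(1,\lfloor\alpha/t\rfloor),\qquad w=\frac t{2M},\qquad\kappa=\Big\lfloor\frac1{4qw}\Big\rfloor,\qquad\pi=\frac{M^2}{8q\kappa}.$$

Since $\alpha+t\le3Mt$, we have $w\le6h$. For small $h$ this gives $\kappa\ge1/(8qw)\ge1/(48qh)$. Also $M^2w=Mt/2\le1/2$, so $\pi\le1/2$.

Each team will occupy a fraction $w$ of the rows. Put $m_0=(\kappa-2)\pi$, and let $I$ be the set of integers $i$ with

$$m_0-3M\le i\le\min(m_0+M,\ M^2-1).$$

Then $|I|\le5M$. For $i\in I$,

$$0\le\alpha-iw,\qquad\alpha-iw+\kappa w\le\alpha+\frac{3t}2+\frac1{4q}\le\alpha+t+\frac1{2q}.$$

The first inequality holds because either $M=1$ and $i\le0$, or $M^2w\le\alpha$.

Draw $i$ uniformly from $I$. By these inequalities, we can fill the background so that the column lies on our line and has $a$-frequency $\alpha+(v-i)w$ whenever $v$ teams show $a$. Take $p$ to be a common denominator of all the fractions involved.

Now compare $g(j+1)$ with $g(j)$. Two teams change from independent coins to a shared coin. Let $W$ count the other teams showing $a$, and put

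$$\Delta_v=f(\alpha+vw)-2f(\alpha+(v+1)w)+f(\alpha+(v+2)w)\ge0.$$

Then

$$g(j+1)-g(j)=\pi(1-\pi)\,\mathbb E\,\Delta_{W-i}.$$

The variable $W$ has mean $m_0\le M^2/16$ and variance at most $2\kappa\pi\le M^2/8$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|W-m_0|\le M$ and $W\le M^2-1$. On this event $W-v\in I$ for each $v=0,\dots,2M-2$. Thus $\Pr[W-i=v]\ge1/(10M)$ for each such $v$.

Identity (2) gives $\sum_{v=0}^{2M-2}\Delta_v\ge2\omega'/M$. Therefore

$$g(j+1)-g(j)\ge\frac\pi2\cdot\frac1{10M}\cdot\frac{2\omega'}M=\frac{\omega'}{80q\kappa}.\qquad\square$$

### 4.2 Tests

A *labeling* $y\in\mathbb Z_N^\kappa$ gives each team a label. A *test* names two different teams and computes one bit from the label of each. It *passes* if the bits agree. Given a list $\mathcal T$ of tests, let $\mathbf{pass}(y)$ be the set of those that pass. The list has *load* $\Lambda$ if each team is named by at most a fraction $\Lambda/\kappa$ of the tests.

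In our applications $\Lambda$ is a constant and $\kappa$ is large. We put $r=\lfloor\kappa/(4\Lambda)\rfloor$.

**Lemma 4.** *There is a random set $\mathcal M\subseteq\mathcal T$, no two members of which share a team, such that for every $P\subseteq\mathcal T$ the variable $Z_P=|\mathcal M\cap P|$ satisfies*

$$\mathbb E\,Z_P=\frac r2\cdot\frac{|P|}{|\mathcal T|},\qquad\Pr\big[|Z_P-\mathbb E\,Z_P|\ge\theta r\big]\le2e^{-\theta^2r/18}.$$

*Proof.* Draw $r$ tests independently and uniformly. Call a draw *isolated* if no other draw shares a team with it. Given that a draw equals $e$, it is isolated with some probability $\iota_e\ge1-2\Lambda r/\kappa\ge1/2$. Retain it if it is isolated and an independent trial of probability $1/(2\iota_e)$ succeeds. Each draw is then retained and equal to $e$ with probability $1/(2|\mathcal T|)$, which gives the mean.

Removing a draw affects that draw and can isolate at most two others. Replacing a draw together with its trial therefore changes $Z_P$ by at most six. The bounded differences inequality [23] gives the tail estimate. $\square$

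### 4.3 The sequences

A *track* specifies the draws and trials of Lemma 4, the background of Lemma 3, a private coin for each team, and two coins, numbered $0$ and $1$, for each draw.

The probability $\iota_e$ depends only on the pair of teams in $e$, and has denominator dividing $|\mathcal T|^{r-1}$. So the experiment can be represented by $T$ equally likely tracks, where $T$ is polynomial in $|\mathcal T|$ for fixed $h$.

In a given track, each team shows a letter determined by its label. If the team belongs to a retained test, it computes its bit and shows the correspondingly numbered coin of that draw. Otherwise it shows its private coin. Two teams share a coin exactly when they belong to a retained test that passes.

For each track, write a segment of length $N^2$. At position $v$ of the segment, every row of a team shows that team's letter for the label $v\bmod N$. Background rows are constant on the segment. Concatenate the segments and append $N-1$ arbitrary letters, the same in all rows. With $\ell=TN^2$, the windows have offsets $0,\dots,N-1$, and

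$$\ell\ge N^2,\qquad n=O(pTN^2).$$

Call an alignment *uniform* if all rows of each team $i$ use the same offset $s_i$.

**Lemma 5.** *For any window costs that agree among the rows of each team, some optimal alignment is uniform. A uniform alignment with offsets $s$ has score within $2B/N$ of*

$$G(s)=\frac1N\sum_{t\in\mathbb Z_N}\mathbb E\,g\big(|\mathcal M\cap\mathbf{pass}(s+t)|\big),$$

*where $s+t$ is obtained by adding $t$ to every label.*

*Proof.* Given an alignment, choose a random row in each team and give the whole team its offset. The expected cost and the expected column frequencies are unchanged. By convexity, the expected score does not decrease.

For the second statement, consider the first $N^2-N$ columns belonging to each segment. In these columns all rows read from that segment, and the labelings $s+t$ occur equally often. Averaging over tracks gives $G(s)$. The remaining columns form a fraction $1/N$ of the total. $\square$

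## 5 Lower Bounds

### 5.1 Size of formulations

We use three known facts.

1. Given points of a formulation of size $s$ and inequalities valid for it, the matrix of slacks has positive semidefinite rank at most $s+1$. This is the usual factorization argument by conic duality (see [13, 18]).

2. Let $F:\{0,1\}^m\to\mathbb R_{\ge0}$ have sum-of-squares degree $D$. Consider the matrix with entries $F(x_S)$, indexed by $x\in\{0,1\}^Z$ and the $m$-element sets $S$ of coordinates. As $Z\to\infty$, its positive semidefinite rank is $\Omega_F((Z/\log Z)^{(D-2)/4})$ [18].

3. There are constants $d_0,\eta_0>0$ such that, for all large $m$, some system of three-variable equations modulo two on $m$ variables has the following properties [14, 25]. Each variable occurs at most $d_0$ times. The number $\mathbf{viol}(x)$ of violated equations is always at least $\eta_0m$. The function $\mathbf{viol}-\eta_0m/2$ has sum-of-squares degree at least $\eta_0m$.

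To obtain bounded occurrence in the third fact, delete from the usual random system the small fraction of equations containing a variable of high degree. The pseudo-expectation that satisfies all equations remains valid.

**Theorem 2.** *There is $c>0$, depending only on $q$, with the following property. For all sufficiently large $k$ there are arbitrarily large instances, with $\ell\ge N^2$, for which every linear or semidefinite formulation of error at most $c\,\omega(1/k)$ has size greater than $n^{k+1}$.*

*Proof.* Apply Lemma 3 with a small $h$, and take the system above with $m=\lfloor\kappa/(d_0+1)\rfloor$. Assign one team to each variable and one to each equation, leaving the others idle.

Color the variables with at most $2d_0+1$ colors so that variables in a common equation receive different colors. Let $Z$ be large, and assign distinct primes in $[Z,2Z]$ to the colors. Let $N$ be their product, and let $P_v$ be the prime of variable $v$.

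Fix a binary code for the integers $0,\dots,2Z$ with length $O(\log Z)$ and relative distance at least $1/4$. There is one test for each equation $e$, variable $v\in e$, and code position. It compares that position of the codewords for $y_e\bmod P_v$ and $y_v\bmod P_v$. The load is bounded by a constant. For fixed $h$ and large $Z$, the sequences of Section 4.3 have $n\le Z^{4d_0+3}$.

For offsets $s$, let $U(s)$ count the pairs $v\in e$ with $s_e\not\equiv s_v\pmod{P_v}$. This number is unchanged by adding $t$ to all labels. There are at most $\kappa$ equations, so at least a fraction $U(s)/(12\kappa)$ of the tests fail. Put

$$z^*=\mathbb E\,g(|\mathcal M|),\qquad\tau=\frac{c_1r\,\omega(h)}{24\kappa^2}.$$

Lemmas 3 and 4 give

$$G(s)\le z^*-\tau U(s),\qquad G(s)=z^*\ \text{ if }U(s)=0.\tag{4}$$

Since $r$ and $m$ are proportional to $\kappa$, we have $\tau m=\Omega(\omega(h))$.

Let $x\in\{0,1\}^Z$ be indexed from zero and extended by zeros. Call an offset $s_e$ of an equation team *bad* if the bits $x_{s_e\bmod P_v}$, for $v\in e$, violate $e$. Define costs $c_x$ by charging $\tau$ for a bad offset, divided equally among the rows of the team.

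Any $s$ determines the assignment $v\mapsto x_{s_v\bmod P_v}$. Each equation it violates has a bad offset or contributes to $U(s)$. By (4) and Lemma 5, every alignment satisfies

$$\mathbf{score}(A)-c_x\cdot\mathbf 1_A\le z^*-\tau\eta_0m+2B/N.$$

Suppose a formulation has error at most $\tau\eta_0m/4$, and put $z_0=z^*-2B/N$. For large $Z$, the inequalities

$$z-c_x\cdot X\le z_0-\tau\eta_0m/2\tag{5}$$

are valid for it.

Now let $S=\{i_1<\dots<i_m\}$ be a set of coordinates of $x$. Give variable team $v$ the offset $i_v$. By the Chinese remainder theorem, the equation teams can be given offsets with $U(s)=0$. The resulting alignment $A_S$ has score at least $z_0$, so $(\mathbf 1_{A_S},z_0)$ belongs to the formulation. Its slack in (5) is exactly

$$\tau\big(\mathbf{viol}(x_S)-\eta_0m/2\big).$$

The three facts show that the formulation has size $Z^{\Omega(m)}=n^{\Omega(1/h)}$. Take $h=1/(M_0k)$ for a sufficiently large constant integer $M_0$. The exponent then exceeds $k+1$, while $\omega(h)\ge\omega(1/k)/M_0^2$ by Lemma 1. $\square$

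### 5.2 Running time

Here there are no window costs, so the input formula must be encoded in the tests. Moreover, a good labeling must remain good when the same number is added to every label. We therefore use tests that depend, up to rounding, only on differences of labels.

**Theorem 3.** *Assume Gap-ETH. There is $c>0$, independent of $\varphi$ for fixed $q$, such that for all sufficiently large $k$ no $O(n^k)$-time algorithm finds an alignment within $c\,\omega(1/k)$ of the optimum. This holds even for instances with $\ell\ge N^2$.*

*Proof.* Fix a small $h$ and apply Lemma 3. Take a formula as in (G), with $m$ large.

Replace each clause by three equations modulo two, stating that its literals are pairwise different. A satisfied clause violates one of these, and an unsatisfied clause violates three. The least number of violations is thus either $m$ or at least $m+2\eta m$.

Place the variables in distinct cells of a grid with $\lfloor\kappa/2\rfloor$ rows, with $O(m/\kappa)$ variables in each row. Assign an additional grid column to each equation whose variables lie in different rows, so that equations meeting a common row receive different columns. Greedy coloring uses $O(m/\kappa)$ columns. Replace such an equation $u\oplus v=\beta$ by

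$$u\oplus u'=0,\qquad u'\oplus v'=\beta,\qquad v'\oplus v=0,$$

where $u',v'$ are the cells of its assigned column in the rows of $u,v$.

The least number of violations is unchanged. We obtain a system of $E$ equations, where $3m\le E\le9m$, on a grid with $R=O(m/\kappa)$ columns. Every equation lies within a row or within a column, and every row meets $O(m/\kappa)$ equations.

Assign one team to each grid row, and call the remaining teams *anchors*. Fix an even integer $Q\ge54/\eta$ and put $N=Q^R$. For $j=1,\dots,R$, define the homomorphism

$$\theta_j:\mathbb Z_N\to\mathbb R/\mathbb Z,\qquad\theta_j(y)=y/Q^j.$$

Let $\mathbf{half}(\psi)$ be $0$ for $\psi\in[0,1/2)$ and $1$ otherwise. There is one test for each equation, each anchor $z$, and each $\rho\in\{0,1/Q,\dots,(Q-1)/Q\}$. It compares

$$\mathbf{half}(\theta(y_i)+\rho)\quad\text{with}\quad\mathbf{half}(\theta(y_{i'})+\rho+\beta/2),\tag{6}$$

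where $\beta$ is the right-hand side of the equation and the other symbols are chosen as follows.

- For an equation on cells $(i,j)$ and $(i',j)$, use the teams $i,i'$ and $\theta=\theta_j$.
- For an equation on cells $(i,j)$ and $(i,j')$, use the teams $i$ and $i'=z$, and $\theta=\theta_j-\theta_{j'}$.

The load is bounded by a constant depending only on $d$.

Fix a labeling $y$ and an anchor $z$, and put $\psi(i,j)=\theta_j(y_i-y_z)$. For either kind of equation, on cells $u$ and $v$, the two arguments in (6) differ by $\psi(u)-\psi(v)-\beta/2$. The values of $\rho$ causing failure form two arcs. Hence the fraction of failures is within $2/Q$ of

$$2\,\|\psi(u)-\psi(v)-\beta/2\|,\tag{7}$$

where $\|\cdot\|$ is the distance to the nearest integer.

Expression (7) is also the probability that the equation is violated by the assignment $u\mapsto\mathbf{half}(\psi(u)+\rho')$, for uniform $\rho'\in\mathbb R/\mathbb Z$. In the unsatisfiable case, every labeling therefore fails at least a fraction $(m+2\eta m)/E-2/Q$ of the tests.

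In the satisfiable case, let $b$ be an assignment to the cells that violates $m$ equations. Give the anchors offset zero, and put

$$s_i=\sum_{j=1}^Rb(i,j)\,Q^j/2.$$

For every labeling $s+t$ and every anchor, $\psi(u)-b(u)/2$ lies in $[0,1/Q]$ modulo one. So the fraction of failed tests is at most $m/E+4/Q$.

Put $\gamma=1-m/E-4/Q\ge1/2$ and $\eta'=\eta/9$. In the satisfiable case, all translates of some labeling pass a fraction at least $\gamma$ of the tests. In the other case, every labeling passes a fraction at most $\gamma-\eta'$. Let

$$j_1=\lceil(\gamma-\eta'/4)r/2\rceil,\qquad j_0=\lfloor(\gamma-3\eta'/4)r/2\rfloor.$$

By Lemmas 4 and 5 and the monotonicity of $g$, the optimum is at least $g(j_1)-\xi$ in the first case and at most $g(j_0)+\xi$ in the second, where

$$\xi\le4Be^{-\Omega(\kappa)}+2B/N.$$

Lemma 3 gives $g(j_1)-g(j_0)=\Omega(\omega(h))$. Since $\kappa\ge c_1/h$ and $\omega(h)=\Omega_\varphi(h^2)$, the term $\xi$ is negligible once $h$ is small and $m$ is large. An algorithm whose error is a sufficiently small multiple of $\omega(h)$ therefore separates the two cases. For fixed $h$, only finitely many values of $g$ and $\varphi$ are needed for the comparison, and rational approximations suffice.

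Finally, the instance is built in time polynomial in $n=2^{O(m/\kappa)}\,\mathrm{poly}(m)$. With $h=1/(M_0k)$ for a sufficiently large constant integer $M_0$, the construction and an $O(n^k)$-time algorithm together take time $O(2^{\delta m})$, contrary to (G). Lemma 1 again gives $\omega(h)\ge\omega(1/k)/M_0^2$. $\square$

### 5.3 The standard scores

**Corollary 1.** *As $\varepsilon\to0$, the least exponent $k$ for which formulations of size $O(n^k)$ and error $\varepsilon$ exist is $\Theta(1/\varepsilon)$ for the sum-of-pairs and relative entropy scores, and $\Theta(1/\varepsilon^2)$ for the consensus score. Under Gap-ETH the same holds for running time.*

*Under ETH alone, no scheme taking $\varepsilon$ as input achieves additive error $\varepsilon$ in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(\varepsilon^{-\beta})}$, with $\beta<1$ for the first two scores or $\beta<2$ for the third.*

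*Proof.* The first two statements follow from Theorems 1–3 and the table in Section 2.

For the last, run the reduction of Theorem 3 with $h=m^{-\zeta}$, for a small constant $\zeta>0$. In Lemma 3 use the points (1) with $t=1/\lceil h^{-1/2}\rceil$, which lose only a constant factor in $J$. Then $\kappa=\Theta(1/h)$, $p=\mathrm{poly}(1/h)$ and $T=m^{\mathrm{poly}(1/h)}$. The values of $g$ can be computed to the required precision in time $2^{O(\kappa)}$.

For small $\zeta$ we obtain $n=2^{O(m^{1-\zeta})}$ and a gap $\varepsilon=\Theta(\omega(h))$. The proposed scheme would solve the gap problem in time $2^{O(m^\theta)}$ for some $\theta<1$. $\square$

For the sum-of-pairs and consensus scores, $1-\mathbf{score}(A)\in[0,1]$ is the normalized Hamming distance objective. A $(1+\varepsilon)$-approximation to that objective has additive error at most $\varepsilon$, so the lower bounds apply to it.

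Matching multiplicative upper bounds are known. For consensus, see [19]. For sum of pairs, omit the pseudocounts in Section 3. The expected loss in a column is then $\mathbb E\|\mu-\nu\|_2^2=(1-\varphi(\mu))/k$, as in [15], which gives the ratio $1+1/k$.

### 5.4 The radius objective

Closest String asks for a string minimizing the largest Hamming distance to the input strings. It is the case $N=1$ of the motif problem Closest Substring. This objective is not an average over columns, and needs a separate reduction. The idea of combining many violated equations with varying signs comes from discrepancy lower bounds [8].

**Theorem 4.** *Under Gap-ETH there is $c>0$ such that, for all sufficiently small $\varepsilon$, binary Closest String has no $(1+\varepsilon)$-approximation in time $O(n^{c/\varepsilon^2})$. Under ETH it has no scheme with running time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(\varepsilon^{-\beta})}$ for any $\beta<2$.*

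*Proof.* Use the alphabet $\{-1,1\}$. Take a formula as in (G) and duplicate every clause. Create one coordinate for each literal occurrence and one slack coordinate for each clause, so that $\ell=8m$.

We partition the coordinates into *groups* in three ways, and give each group a sign pattern.

- In the first partition, a group consists of the four coordinates of a clause. Its pattern consists of the signs of the literals, followed by $1$.
- For the other two, arrange the occurrences of each variable in a cycle, which has even length. Use its two alternating perfect matchings, and in both partitions pair the slack coordinates of twin clauses. Every pair has pattern $(1,-1)$.

For a string $z$, the *value* of a group is the inner product of its pattern with $z$. All values are even. If the formula is satisfiable, some $z$ gives every group value zero.

In the unsatisfiable case, take any $z$ and read each variable from one of its occurrences. Each failed clause has a nonzero group or contains a variable with inconsistent occurrences. A nonzero group accounts in this way for at most $2d$ clauses. Thus some partition has at least $\eta_1\ell$ nonzero groups, where $\eta_1=\eta/(24d)$.

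Let $b\le\ell/2$ be a parameter. Split the groups of each partition into at most $\ell/b$ *bundles* of at most $b$ groups. For each partition, each $\xi\in\{-1,1\}^b$, and each choice of a sign $\sigma_i$ for every bundle, create one input string. On the $j$th group of bundle $i$, this string equals $\sigma_i\xi_j$ times the group's pattern. There are at most $3\cdot2^{b+\ell/b}$ strings.

In the satisfiable case, some $z$ has distance exactly $\ell/2$ from all of them.

In the other case, fix $z$ and a partition with at least $\eta_1\ell$ nonzero groups. Let $v_{ij}$ be its group values, and let $g_i\le b$ count the nonzero values in bundle $i$. Khintchine's inequality gives

$$\mathbb E_\xi\sum_i\Big|\sum_j\xi_jv_{ij}\Big|\ge\sum_i\frac{2\sqrt{g_i}}{\sqrt3}\ge\frac{\eta_1\ell}{\sqrt b}.$$

Choose $\xi$ attaining at least this expectation, and choose each $\sigma_i$ to make its bundle's contribution nonpositive. The resulting input string has distance at least $(\ell/2)(1+\eta_1/\sqrt b)$ from $z$.

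With $b=\lfloor\eta_1^2/(2\varepsilon^2)\rfloor$, a $(1+\varepsilon)$-approximation therefore separates the cases. For fixed $\varepsilon$ and large $m$ we have $n=2^{O(\varepsilon^2m)}$, which contradicts (G) when $c$ is small.

For the second statement, take $\varepsilon=m^{-\zeta}$ with $\zeta>0$ small. The running time becomes $2^{O(m^\theta)}$ for some $\theta<1$. $\square$

## 6 Conclusions

For every continuous convex column score over a fixed alphabet, the best worst-case error of a formulation of size $O(n^k)$ is $\Theta(\omega(1/k))$ for large $k$. Under Gap-ETH, the same law governs running time. Sampling a few windows attains it, and neither semidefinite constraints nor heavily overlapping windows improve it by more than a constant factor. The law also gives a reason to prefer the sum-of-pairs objective used in [16]: for the same accuracy, its exponent is of the order of the square root of that for consensus.

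Several questions remain. We have not determined the constant factors. The tight time bounds use Gap-ETH, while ETH gives only the slightly weaker statements in Corollary 1 and Theorem 4. Finally, our hard instances for column scores use long, carefully constructed motifs, so they do not limit the performance of small relaxations on short biological motifs.
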